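# Online compressed sensing without independent entries or a prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossi, Kabashima and Inoue described by a differential equation the error of an online sparse recovery algorithm that costs $O(N)$ per measurement. Their derivation assumes independent measurement entries and a known prior. For linear measurements, we remove the first assumption and, to leading order, the second. We prove their equation for a class of dependent ensembles that includes every $\pm1$ ensemble with uncorrelated entries. We then give a prior-free algorithm of the same cost that attains the leading constants of their curve for every sparse signal and every isotropic ensemble with unit-modulus entries, including Fourier and Hadamard sampling.

---

Compressed sensing (CS) recovers a signal of length $N$ with $k$ nonzero entries from few linear measurements [1,2]. Online CS adds the requirement that each measurement be processed once and then discarded.

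Rossi, Kabashima and Inoue [3] proposed a mean-field Bayesian algorithm for this task and derived its learning curve heuristically. With $k=\rho N$ and $\alpha N$ linear measurements, the error decays as $e^{-\alpha/\rho}$ without noise and approaches the offline optimum with noise. They assumed independent entries, which excludes the Fourier and Hadamard patterns used by many instruments. They also assumed a known prior, and left its removal open.

Rigorous learning curves have since been obtained for Gaussian mini-batches [4] and for online regularized regression with independent entries [5]. Universality theorems for structured matrices concern offline methods and use much more information about the matrix than low-order moments of one row [6].

Stochastic approximation needs neither a prior nor independence [7,8]. Its guarantees, however, are of order $k\ln N\cdot\ln(1/\varepsilon)$ noiseless measurements for relative squared error $\varepsilon$, which loses the exponent found in [3]. Offline, $O(k\ln N)$ Fourier measurements recover a fixed signal exactly [1,9], while the sharp threshold $2k\ln(N/k)$ of $\ell_1$ recovery is known for Gaussian matrices [10]. For dense signals and Gaussian measurements, limited memory is known to force a factor $\ln(1/\varepsilon)$ [11].

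In this letter, Theorem 1 proves the entire curve of [3] for linear measurements without independence. Theorem 2 dispenses with the prior and with the limit $N\to\infty$. Without noise, it replaces the product above by the sum
$$(1+o(1))\,[\,2k\ln(N/k)+k\ln(1/\varepsilon)\,]+O(k).$$
With noise, it attains asymptotically the error of an estimator that knows the support.

## Problem setup

Given $x$, we observe independent copies of $(\Phi,y)$, where
$$y=\Phi\cdot x+\xi,\qquad \mathbb E\,\bar\Phi_i\Phi_j=\delta_{ij},\qquad \mathbb E\,\bar\Phi\xi=0,\qquad \mathbb E|\xi|^2\le\sigma^2. \tag{1}$$
Here $\Phi\cdot x=\sum_i\Phi_ix_i$, and all quantities may be real or complex. Our $\Phi$ is $\sqrt N$ times that of [3], so their noise level corresponds to $\sigma^2=N\sigma_n^2$.

The estimate after $t$ measurements is $m^t$, its error is $e^t=x-m^t$, and the next residual is $R=y-\Phi\cdot m^t$. We write $\mathbb E_t$ for expectation given $x$ and the first $t$ measurements, and drop time indices when they are clear. By (1),
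$$\mathbb E_t\bar\Phi R=e,\qquad \mathbb E_t|R|^2\le\|e\|^2+\sigma^2 .$$

We use three standard inequalities. Below, $M$ is a real martingale with $M_0=0$ and predictable variation $\langle M\rangle$.

- **Ville.** A nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$.
- **Burkholder–Rosenthal** [12]. $\mathbb E\max_{u\le t}M_u^4\le C\,\mathbb E\langle M\rangle_t^2+C\sum_{u<t}\mathbb E(M_{u+1}-M_u)^4$.
- **Freedman** [13]. If the increments are bounded by $c$, then $\mathbb P(\exists t:|M_t|\ge a,\ \langle M\rangle_t\le v)\le2e^{-a^2/(2v+2ac)}$.

## Bayesian and prior-free online algorithms

For a real prior $\phi$, let
$$Z(q,h)=\int e^{hx-qx^2/2}\phi(dx),\qquad f=\partial_h\ln Z,\qquad v=\partial_h^2\ln Z .$$

**Algorithm I** starts from $q=0$ and $h=0$, and iterates
$$m_i=f(q,h_i),\qquad \eta=\Big(\sigma^2+\sum_iv(q,h_i)\Big)^{-1},\qquad h\leftarrow h+\eta(\Phi R+m),\qquad q\leftarrow q+\eta .$$
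This is the algorithm of [3] with $\Phi_i^2$ replaced by its mean. The two coincide for $\pm1$ entries.

**Algorithm II** uses no prior. Its inputs are upper bounds $k,Q,\sigma^2$ on the sparsity, signal energy and noise, a tolerance $\delta$, a target precision $q_*$, and a threshold parameter $L$. Put
$$p=L^{\delta/100},\qquad \theta=2(1+11\delta)L,\qquad G(\beta)=k\min\{e^{p(\beta-1)},Lp^2\}.$$
Start from $q=q_0:=k/Q$, $h=m=0$, $b=Y=0$, and an empty active set $\mathcal A$. While $q<q_*$, perform the following operations.

1. Set
$$B=\max\{\sigma^2q,\ (1+10\delta)(k+G(b/q)),\ kp^7\mathbf 1[Y\ge1]\},\qquad\gamma=1/B,\qquad\eta=\gamma q .$$
2. Read one measurement. Let $w$ be the projection of $\eta R$ onto the disk $|w|\le\sqrt q/p^2$.
3. Update $h\leftarrow h+\bar\Phi w$, and $m_i\leftarrow m_i+\gamma\bar\Phi_iR$ for $i\in\mathcal A$.
4. Update $b\leftarrow b+|w|^2$, $\ Y\leftarrow Y-\mathbf 1[Y\ge1]+\eta|R|^2/p$, and $q\leftarrow q+\eta$.
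5. Every $i\notin\mathcal A$ with $|h_i|^2>\theta q$ enters $\mathcal A$, with the value $m_i=h_i/q$.

Both algorithms need $O(N)$ registers and $O(N)$ operations per update.

The update of $m$ is a randomized Kaczmarz step [14], and the clipping follows the idea of robust mean estimation [15]. The main new ingredient is the choice of $B$. The term $G$ calibrates the noise in $h$. The counter $Y$ slows the algorithm when the error shows itself only in rare, large residuals.

## Macroscopic analysis

In this section all quantities are real. The $x_i$ are independent with a fixed law $\phi$. The noise is centered Gaussian, independent of $\Phi$, with variance $\sigma^2=N\sigma_n^2\ge0$.

We assume that $\phi$ is not a point mass, and that $\partial_h^n\ln Z$ is bounded for $2\le n\le5$, uniformly in $h$ and in bounded $q\ge0$. Every compactly supported prior has these bounds, as does the Bernoulli–Gaussian prior of [3].

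Let $X\sim\phi$, let $\zeta$ be an independent standard Gaussian, and put
$$\mathcal E(q)=\mathbb E\,(X-f(q,qX+\sqrt q\zeta))^2=\mathbb E\,v(q,qX+\sqrt q\zeta).$$
For linear measurements, the equation of [3] is
$$\frac{d\hat q}{d\alpha}=\frac1{\sigma_n^2+\mathcal E(\hat q)},\qquad\hat q(0)=0. \tag{2}$$

**Theorem 1.** *Assume (1) and one of the following.*

*(a) For a constant $K$, and all $i$ and $z\in\mathbb R^N$,*
$$|\Phi_i|\le K,\qquad\big|\mathbb E[(\Phi_i^2-1)(\Phi\cdot z)^2]\big|\le K\|z\|_\infty^2 .$$

*(b) The entries are independent and centered, and each moment is bounded uniformly in $i$ and $N$.*

*Fix $\alpha$ with $\hat q(\alpha)<\infty$. There is a constant $C$, independent of $N$, such that Algorithm I satisfies, for all $t\le\alpha N$ and $\lambda>0$,*
$$\mathbb P\Big(\big|N^{-1}\|m^t-x\|^2-\mathcal E(\hat q(t/N))\big|>\lambda N^{-1/4}\Big)\le C(\lambda^{-4}+N^{-1/2}).$$

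Case (b) is the setting of [3], with moment bounds added. Condition (a) holds for bounded, centered, three-wise independent entries. For $\pm1$ entries it holds automatically, so second moments alone determine the curve.

Under (a), a projection $\Phi\cdot z$ can have kurtosis of order $N$. The proof applies Lindeberg's replacement method in a norm that also keeps the error away from such directions.

**Proof.** We treat (a) first. Put $\bar q_t=\hat q(t/N)$ and $\bar\eta_t=\bar q_{t+1}-\bar q_t$. The vector $W=h-qx$ is a martingale with increment $d=\eta(\Phi R-e)$. Let $\tau$ be the first time that one of the following fails:
$$q\le\hat q(\alpha)+1,\qquad\|x\|^2+\|W\|^2\le(\mathbb EX^2+\hat q(\alpha)+1)N,\qquad\|x\|_\infty+\|W\|_\infty\le N^{3/8}. \tag{3}$$

Write $\omega_i=1+|x_i|+|W_i|$. Before $\tau$, we have $|e_i|\le C\omega_i$ and $\|\omega\|^2\le CN$. At least half of the $h_i$ are bounded by a constant, so $\chi:=\sum_iv(q,h_i)\ge N/C$ and $\eta\le C/N$.

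*The norm.* Let $\nu$ be the law of $\Phi$ plus an atom of mass $1/N$ at $(1,\dots,1)$. Define
$$\|z\|_\nu=N^{-1/2}\Big(\int(a\cdot z)^4\nu(da)\Big)^{1/4}.$$
We have $\int(a\cdot z)^2d\nu\le2\|z\|^2$ and $(a\cdot z)^2\le CN\|z\|^2$. Hence
$$N^{-3/4}\Big|\sum_iz_i\Big|\le\|z\|_\nu\le CN^{-1/4}\|z\|. \tag{4}$$
Set $\kappa=1+\|e\|_\nu$ and
$$\Gamma_t=\kappa+N^{1/4}\Big(|q_t-\bar q_t|+\big|\|e\|^2/N-\mathcal E(\bar q_t)\big|+\big|\chi/N-\mathcal E(\bar q_t)\big|\Big).$$
We shall bound $g_t=\mathbb E[\Gamma_t^4;\,t<\tau]$.

Let $r=1+|R|/\sqrt N$. Before $\tau$, we have $|\Phi\cdot e|\le CN$, and therefore
$$\kappa\le CN^{1/4},\qquad|d_i|\le Cr/\sqrt N,\qquad\mathbb E_tr^2\le C,\qquad\mathbb E_tr^n\le CN^{(n-4)/2}\kappa^4\quad(4\le n\le8). \tag{5}$$
By (a) and (3), $\mathbb E_td_i^2=\eta^2(\|e\|^2+\sigma^2+O(N^{3/4}))$. The function $\mathcal E$ is positive and Lipschitz on $[0,\hat q(\alpha)]$, since $\mathcal E'=-\mathbb Ev^2$. Thus (2) gives
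$$|\eta-\bar\eta|+|\mathbb E_td_i^2-\bar\eta|\le C\,\Gamma N^{-5/4}. \tag{6}$$

*Test functions.* Fix $t\le\alpha N$. Let $\psi(x,w)$ have at most quadratic growth, with its first three $w$-derivatives bounded by $C(1+|x|+|w|)$. For $u\le t$, put
$$\psi_u(x,w)=\mathbb E\psi(x,w+\sqrt{\bar q_t-\bar q_u}\,\zeta)-\mathbb E\psi(X,\sqrt{\bar q_t}\,\zeta),\qquad D^u=(\psi_u(x_i,W_i^u))_i .$$
The entries of $D^0$ are independent and centered, so $\mathbb E\|D^0\|_\nu^4\le C$.

Let $u<\min(t,\tau)$. Since $\psi_u(x,w)=\mathbb E\psi_{u+1}(x,w+\sqrt{\bar\eta}\,\zeta)$, Taylor's formula with (5) and (6) gives
$$|\mathbb E_uD_i^{u+1}-D_i^u|\le C\omega_i\big(|\mathbb E_ud_i^2-\bar\eta|+\mathbb E_u(|d_i|^3+d_i^4)+N^{-3/2}\big)\le C\omega_i\Gamma_uN^{-5/4}.$$
Here we used $\mathbb E_ur^3\le C\kappa^2$. By (4), the drift of $D$ has $\nu$-norm at most $C\Gamma_u/N$.

Let $M_u(a)$ be the centered increment of $a\cdot D/\sqrt N$. It is the centered version of
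$$\eta RH+\frac{a\cdot z}{\sqrt N},\qquad H=N^{-1/2}\sum_ia_i\Phi_i\,\partial_w\psi_{u+1}(x_i,W_i),$$
where the Taylor remainder satisfies $|z_i|\le C\omega_i(d_i^2+|d_i|^3)$.

Isotropy can be used in either variable of $H$. It gives $\mathbb E_uH^2\le C$ for each $a$, and $\int H^2d\nu\le C$ for each $\Phi$. By Cauchy–Schwarz,
$$\int(\mathbb E_ur^2H^2)^2d\nu\le C\int\mathbb E_u[r^4H^2]\,d\nu\le C\kappa^4 .$$
By (5), $\mathbb E_u\|z\|^2\le C\kappa^4/N$, so
$$\int\big(\mathbb E_u(a\cdot z)^2/N\big)^2d\nu\le C(\mathbb E_u\|z\|^2)^2/N\le C\kappa^4/N^2 .$$
Finally, the vector $\psi_{u+1}(x,W+d)-\psi_{u+1}(x,W)$ has Euclidean norm at most $Cr(1+r/\sqrt N)$. With (4) and (5), these bounds yield
$$\int(\mathbb E_uM_u^2)^2d\nu\le C\kappa^4/N^2,\qquad\int\mathbb E_uM_u^4\,d\nu\le C\kappa^4/N. \tag{7}$$

Apply Burkholder–Rosenthal for each $a$ and integrate over $\nu$. Adding the drift, and summing (6), we obtain
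$$\mathbb E\max_{u\le t\wedge\tau}\big(\|D^u\|_\nu^4+N|q_u-\bar q_u|^4\big)\le C+\frac CN\sum_{u<t}g_u. \tag{8}$$

*Closing the estimate.* Take for $\psi$, in turn, the function $x-f(\bar q_t,\bar q_tx+w)$, its square, and $v(\bar q_t,\bar q_tx+w)$. Their means are $0$, $\mathcal E(\bar q_t)$ and $\mathcal E(\bar q_t)$.

Because $\partial_q\ln Z=-(v+f^2)/2$, replacing $\bar q_t$ by $q_t$ changes the $i$th values of $f$ and $v$ by at most $C\omega_i|q_t-\bar q_t|$. By (4), $g_t$ is therefore bounded by a constant times the right side of (8). Gronwall's inequality gives $g_t\le C$.

Now apply (8) with $\psi=x^2+w^2$. It shows that $\tau\le\alpha N$ is caused by one of the first two conditions in (3) with probability $O(1/N)$. Burkholder–Rosenthal and (5) give $\mathbb E\max_{u\le\tau\wedge\alpha N}(W_i^u)^4\le C$, so the third condition contributes $O(N^{-1/2})$. Markov's inequality for $\Gamma_t^4$ completes case (a).

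In case (b), keep only the atom in $\nu$. Then (4) and (6) still hold, and $r$, $H$ and $\sqrt Nd_i$ have bounded conditional moments of all orders. Hölder's inequality gives the drift bound and (7) directly. The rest is unchanged. ∎

## Finite-size analysis

We now let $x$ be deterministic. The noise need only satisfy (1). It may be heavy-tailed and may depend on $\Phi$.

**Theorem 2.** *There is an absolute constant $c$ such that, for each $\delta\in(0,1/100]$, the following holds with some $C=C(\delta)$.*

*Assume (1) and $|\Phi_i|=1$. Let $k\ge1/\delta$, let $x$ have at most $k$ nonzero entries, and let $\max(\|x\|^2,\sigma^2)\le Q$. Choose*
$$q_*>k/Q,\qquad J=\ln(q_*Q/k),\qquad L\ge\max\{\ln(N/k),\ \delta J,\ C\}.$$
*On an event $\mathcal G$ of probability at least $1-\delta$, Algorithm II halts within $(1+c\delta)T$ measurements, where*
$$T=\sigma^2q_*+2kL+kJ. \tag{9}$$
*Its output satisfies*
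$$q_*\,\mathbb E[\|m-x\|^2;\mathcal G]\le(1+c\delta)k+CL\Big(n_*+k\min\Big\{1,\frac k{\sigma^2q_*}\Big\}\Big), \tag{10}$$
*where $n_*=\sum_{x_i\ne0}\min\{1,L/(q_*|x_i|^2)\}\le k$ counts the weak entries.*

**Proof.** The constants $C$ may depend on $\delta$, while those in $O(\delta)$ are absolute. The symbol $o(1)$ refers to $L\to\infty$ at fixed $\delta$, uniformly in everything else. An event is *likely* if its probability is $1-o(1)$. The event $\mathcal G$ is the intersection of the finitely many likely events below.

Let $S$ be the support of $x$, and let $e_{\mathcal A}$ be the restriction of $e$ to $\mathcal A$. Define
$$A=q\|e_{\mathcal A}\|^2,\qquad U=q\sum_{i\in S\setminus\mathcal A}|x_i|^2,\qquad V=q\sigma^2,\qquad s=\gamma(A+U+V),$$
and $\bar b_t=\sum_{u<t}\mathbb E_u|w_u|^2$. Then $\eta\,\mathbb E_t|R|^2\le s$, $\ \gamma V\le1$ and $\gamma\le1/k\le\delta$.

Let $\tau$ be the first time that the algorithm halts or one of the following fails:

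- (I1) $|\mathcal A\setminus S|\le\delta k$;
- (I2) $A+U\le kLp$;
- (I3) $\max(b,\bar b)\le(1+4\delta)q$;
- (I4) $s\le2Lp^{-6}$.

All four hold initially. The time $\tau$ is bounded because $B$ is bounded. Moreover,
$$q_\tau\le(1+\delta)q_*,\qquad k\sum_{t<\tau}\gamma_t\le(1+\delta)kJ+1\le CkL. \tag{11}$$
Steps 1–4 show that the four conditions likely hold at $\tau$, so that $\tau$ is the halting time. Steps 5 and 6 prove the two conclusions.

*Step 1: detection.* Let $\tau_i$ be the smaller of $\tau$ and the entry time of $i$. Put
$$\Xi_i=\max_{t\le\tau_i}|h_i^t-(q_t-q_0)x_i|^2/q_t .$$
Up to $\tau_i$, the difference $h_i-(q-q_0)x_i$ is a martingale $M$ plus the bias caused by clipping.

Since $|\eta R-w|\le\eta|R|\,|w|\,p^2/\sqrt q$, the bias of step $u$ is at most $p^2(\gamma s\,\mathbb E_u|w|^2)^{1/2}$. Put $a_u=q_u+\bar b_u$. For $u<\tau$ we have $a_{u+1}\le3q_u$, and hence
$$\sum_{u<t}(\gamma_u\mathbb E_u|w|^2)^{1/2}\le\sum_{u<t}\frac{a_{u+1}-a_u}{2\sqrt{q_u}}\le3\sqrt{q_t}.$$
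By (I4), the total bias is at most $C\sqrt{Lq_t}/p$.

For the martingale we use Delyon's inequality [16],
$$e^{z-z^2/6}\le1+z+z^2/3\qquad(z\in\mathbb R).$$
Indeed, the logarithm of the ratio of the right side to the left vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$. Since $|\Phi_i|=1$, it follows that
$$\exp\{\lambda\operatorname{Re}(\omega M_t)-\lambda^2b_t/6-\lambda^2\bar b_t/3\}$$
is a supermartingale for every $\lambda>0$ and $|\omega|=1$.

Up to and including $\tau$, both $b$ and $\bar b$ are at most $(1+5\delta)q$. Divide the range of $q$ into at most $CL$ intervals of ratio $1+\delta$. Take a finite set of phases $\omega$ for which $\max_\omega\operatorname{Re}(\omega M)\ge|M|/\sqrt{1+\delta}$. Apply Ville's inequality, with the best $\lambda$, to each interval and phase. Since $(1+5\delta)(1+\delta)^2\le1+8\delta$ and the bias is $o(\sqrt{Lq})$,
$$\mathbb P(\Xi_i>z)\le CL\,e^{-z/(2+18\delta)}\qquad(z\ge\delta^2L).$$

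Call $i$ *irregular* if $i\in S$ and $\Xi_i>\delta^2L$, or if $i\notin S$ and $\Xi_i>\theta$. Let $\Omega$ be the sum of $\Xi_i$ over irregular $i$. Then
$$\mathbb E\Omega\le CL^2\big(ke^{-\delta^2L/3}+Ne^{-(1+\delta)L}\big)\le kL^{-3}.$$
Thus $\Omega\le kL^{-2}$ is likely. Every element of $\mathcal A\setminus S$ is irregular, so this implies (I1) at $\tau$.

We record two consequences. First, while $i$ is inactive we have $|h_i|^2\le\theta q$, and therefore
$$q|x_i|^2\le2q_0|x_i|^2+(\sqrt\theta+\sqrt{\Xi_i})^2. \tag{12}$$
At time $\tau_i$ this holds with an extra factor $1+\delta$. Using $(\sqrt\theta+\sqrt\Xi)^2\le(1+\delta)\theta+(1+1/\delta)\Xi$, we get
$$\Lambda:=\sum_{i\in S}q_{\tau_i}|x_i|^2\le2(1+O(\delta))kL+C\Omega. \tag{13}$$
Both $U_\tau$ and $\sum_{t<\tau}\gamma_tU_t$ are at most $\Lambda$.

Second, the entry of $i$ adds to $A$ the amount
$$D_i=q|x_i-h_i/q|^2\le2\Xi_i+2q_0^2|x_i|^2/q_{\tau_i}. \tag{14}$$
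Set $D_i=0$ if $i$ has not entered by time $\tau$. Then $D:=\sum_iD_i\le2\delta^2kL+2\Omega+2k$.

*Step 2: the active error.* Let $A'$ be the value of $A$ after an update but before new entries. Then
$$A'=(1+\gamma)\big[A-2\eta\operatorname{Re}(R\,\overline{\Phi\cdot e_{\mathcal A}})+\gamma\eta|\mathcal A||R|^2\big]. \tag{15}$$
For $t<\tau$, we have $(1+3\delta)\gamma k\le1-5\delta$, so
$$\mathbb E_tA'\le(1-\gamma)A+(1+3\delta)\gamma ks\le A-5\delta\gamma A+\gamma U+2\gamma k. \tag{16}$$
Summing, and using (11), (13) and (14), gives
$$\mathbb E(A_\tau+U_\tau)+\mathbb E\sum_{t<\tau}\gamma(A+U)\le CkL,\qquad\mathbb E\sum_{t<\tau}s_t\le CT. \tag{17}$$
By Markov's inequality, (I2) likely holds at $\tau$.

*Step 3: calibration.* While $q\le q'$ and up to time $\tau$, the martingale $b-\bar b$ has increments at most $q'p^{-4}$ and predictable variation at most $2q'^2p^{-4}$. Apply Freedman's inequality on the intervals of Step 1. Except with probability $CLe^{-p^4/C}$, we have $|b-\bar b|\le\delta q$ up to $\tau$.

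Whenever $t<\tau$ and $b>(1+\delta)q$, we have $G=kLp^2$. Condition (I2) then gives $s\le1+\delta$, so $\bar b$ increases by at most $(1+\delta)\eta$. Let $u$ be the last time before $\tau$ at which $b_u\le(1+\delta)q_u$. Then
$$\bar b_\tau\le(1+2\delta+p^{-4})q_u+(1+\delta)(q_\tau-q_u)\le(1+3\delta)q_\tau .$$
Hence (I3) likely holds at $\tau$.

*Step 4: a large error cannot remain hidden.* For $t<\tau$, define
$$z_t=\min\Big\{1,\frac{|R|^2}{(1+\delta)k\|e\|^2}\Big\},\qquad z_t'=\frac{|\Phi\cdot e_{\mathcal A}|^2}{2k\|e\|^2}.$$
As exceptions, set $z_t=1$ if $\|e\|\le\sigma/\delta$, and $z_t'=0$ if $e=0$.

By (I1), $|\Phi\cdot e|^2\le(1+\delta)k\|e\|^2$. Clipping at this radius fixes $\Phi\cdot e$ and is 1-Lipschitz. The clipped residual therefore has conditional $L^2$ norm at least $\|e\|-\sigma$, which gives $\mathbb E_tz_t\ge(1-3\delta)/k$. Also, $z_t'\in[0,1]$ and $\mathbb E_tz_t'\le1/k$. By convexity, each of
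$$F_t=\delta^{z_t}e^{(1-4\delta)/k},\qquad F_t'=2^{z_t'}e^{-1/k}$$
has conditional mean at most $1$.

Form the Shiryaev–Roberts-type statistic
$$\Pi=\sum_{u<\tau}(\gamma_u+\mathbf 1[u=0])\prod_{t=u}^{\tau-1}F_t,$$
and define $\Pi'$ from $F'$ in the same way. Optional stopping and (11) bound both means by $CL$. Thus $\max(\Pi,\Pi')\le Lp$ is likely.

Assume the likely events obtained so far, and suppose that (I4) fails at $\tau$. Write $E_u=\|e^u\|^2$. Then $q_\tau E_\tau>Lp^{-6}B_\tau$. Together with (I2), this implies
$$B_\tau<kp^7,\qquad Y_\tau<1,\qquad q_\tau E_\tau>kLp^{-6},\qquad E_\tau>Lp^{-6}\sigma^2. \tag{18}$$

Let $\ell=\lceil(1+8\delta)k\ln L\rceil$, and consider times $u\ge0$ with $\tau-\ell-k\le u<\tau$. The quantity $G(b/q)$ decreases by at most $2p\gamma G\le2p$ per step. Since $\gamma\le1/((1+10\delta)k)$, we also have $q_\tau/q_u\le3L^{1-\delta}=3Lp^{-100}$. Thus, at these times,
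$$B_u\le2kp^7,\qquad k/q_u\le3p^{-94}E_\tau. \tag{19}$$

Let $I$ consist of the last $\min(\ell,\tau)$ steps. The counter $Y$ is nonnegative and loses at most one per step, so $\sum_I\eta|R|^2\le p(\ell+1)\le kp^2$. By (19),
$$\sum_I|R|^2\le kp^{-80}E_\tau. \tag{20}$$
In $\Pi'$, keep the $k$ terms preceding $I$, or only the term $u=0$ if $\tau<\ell+k$. Their total weight is at least $1/(2p^7)$. Hence $\Pi'\ge2^{\sum_Iz'}/(2p^7L^2)$, which gives $\sum_Iz'\le p$.

We next show that the error was large throughout $I$. A regular coordinate enters with $|h_i-(q-q_0)x_i|\le|h_i|/2$. This implies $2\operatorname{Re}(\bar x_ih_i)\ge|h_i|^2/q$, so its entry does not increase the error. By (14) and (19), the irregular entries during $I$ add at most $(2\Omega+2k)/\min_Iq_u=o(E_\tau)$ in total. Apart from entries,
$$E_{u+1}\le E_u+2\gamma|R||\Phi\cdot e_{\mathcal A}|+\gamma^2|\mathcal A||R|^2\le(1+z_u'/p^2)E_u+4p^2|R|^2/k .$$
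Consequently $E_\tau\le e^{1/p}(E_u+o(E_\tau))$, and so $E_u\ge E_\tau/2$ for all $u\in I$.

If $0\in I$, this contradicts (19), because $E_0\le k/q_0$. Otherwise $|I|=\ell$, and (18) and (20) give $\sum_Iz_u\le1$. The terms of $\Pi$ indexed by the first $k$ steps of $I$ then yield
$$\Pi\ge\frac\delta{2p^7}\,e^{(1-4\delta)(\ell-k)/k}\ge\frac{\delta L^{1+\delta}}{6p^7}>Lp .$$
This is again a contradiction. Thus (I4) likely holds at $\tau$.

*Step 5: the number of measurements.* Put $\beta=b/q$ and $g(\beta)=\int_0^\beta G$. The potential $\Psi=A+g(\beta)$ is nonnegative and starts at zero. In one step, $\beta$ becomes $\beta'=(\beta+|w|^2/q)/(1+\gamma)$.

The function $G$ is nondecreasing, $\ln G$ is $p$-Lipschitz, and $|w|^2/q\le p^{-4}$. Therefore
$$g(\beta')-g(\beta)\le(1+\delta)G|w|^2/q-\big[g(\beta)-g(\beta/(1+\gamma))\big].$$

Call a step *exceptional* if $\beta>1-\delta$ and $\gamma>\delta/p$. At every other step, the bracket is at least $\gamma G-4\delta$. Indeed, if $\beta\le1-\delta$, then $\gamma G\le\delta$. Otherwise $\gamma\le\delta/p$, and the bracket is at least $\gamma\beta Ge^{-p\gamma\beta}/(1+\gamma)\ge(1-4\delta)\gamma G$, where $\gamma G\le1$.

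We always have $\beta'-\beta\le p^{-4}$, and at exceptional steps $\beta'-\beta\le p^{-4}-\delta/(2p)$. Since $\beta\ge0$, at most $\delta\tau$ steps are exceptional.

Call a step *slow* if $Y\ge1$. The number of slow steps is at most $\sum_{t<\tau}\eta|R|^2/p$. By (17), it is likely at most $\delta T$.

Set $X_t=A'-A+(1+\delta)G|w|^2/q$ and $\mu=\gamma(k+G)\le1/(1+10\delta)$. By (16),
$$\mathbb E_tX_t-\gamma G\le-\gamma A+(1+3\delta)\mu s-\gamma G\le\gamma(U+k)-\mu(1-\gamma V)+3\delta .$$
At a step that is not slow, either $\gamma V=1$ or $\mu=1/(1+10\delta)$. In both cases $\mu(1-\gamma V)\ge1-\gamma V-10\delta$. Summing over the steps, we obtain
$$0\le\Psi_\tau\le\sum_{t<\tau}\gamma(U+V+k)-(1-18\delta)\tau+\#\{\text{slow steps}\}+D+\sum_{t<\tau}(X_t-\mathbb E_tX_t). \tag{21}$$

To control the last sum, expand $|R|^2=|\Phi\cdot e+\xi|^2$ in (15) and separate the nonnegative term $(1+\gamma)\gamma\eta|\mathcal A||\xi|^2$. The expected total of this term is at most
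$$2\,\mathbb E\sum_{t<\tau}\gamma\sqrt{kV}\le6\sqrt{k\sigma^2q_*}=o(T).$$
Both $|\Phi\cdot e|$ and $|\Phi\cdot e_{\mathcal A}|$ are at most $\sqrt{2k}\,\|e\|$. The rest of $X_t$ therefore has conditional variance at most
$$Cks^2+CGp^{-4}s\le CkLp^{-2}s .$$
By (17), these variances have expected sum $o(T^2)$. The last sum in (21) is thus likely at most $\delta T$. Inserting (11), (13) and the bound on $D$ gives $\tau\le(1+O(\delta))T$ on $\mathcal G$.

*Step 6: the final error.* On $\mathcal G$ we have $q_\tau\ge q_*$. If $\sigma^2q_*\le4k$, then (10) follows from (17). Suppose instead that $\sigma^2q_*>4k$, so that $q_0/q_*\le k/(\sigma^2q_*)<1/4$.

The first inequality in (16) gives
$$q_{t+1}\mathbb E_tA'\le q_tA+(1+5\delta)k\eta\,(1+\gamma(A+U)).$$
Since $\eta\le1/\sigma^2$, summing and using (17) yields
$$\mathbb E\,q_\tau A_\tau\le(1+7\delta)kq_*+Ck^2L/\sigma^2+\mathbb E\sum_iq_{\tau_i}D_i .$$
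For regular $i\in S$, (12) gives $q_{\tau_i}\le\min\{2q_*,\,3q_0+4L/|x_i|^2\}$. By (14) and the bound on $\mathbb E\Omega$, the last expectation is at most $CL(kq_0+q_*n_*)+\delta kq_*$. On $\mathcal G$ we have $q_*\|e_{\mathcal A}\|^2\le q_\tau A_\tau/q_*$, so the active coordinates obey (10).

For an inactive $i\in S$, (12) gives $q_*|x_i|^2\le6L$ if $i$ is regular, and $q_*|x_i|^2\le C\Xi_i$ otherwise. These coordinates contribute at most $36Ln_*+C\Omega$. This proves (10). ∎

## Examples

*The Bernoulli–Gaussian curve.* Integrating (2) gives $\alpha=\sigma_n^2\hat q+\int_0^{\hat q}\mathcal E$. The integral is twice the mutual information of the scalar Gaussian channel [17]. For the prior of [3], with $k=\rho N$, $Q=\mathbb E\|x\|^2$ and large $\hat q$, this becomes
$$t=\sigma^2\hat q+2k\ln(N/k)+k\ln(\hat qQ/k)+O(k).$$
The budget (9) has the same three terms with the same coefficients. Theorem 2 attains them for each individual signal, including when $k=o(N)$.

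*Noiseless measurements.* Let $1/\delta\le k\le N$ and $0<\varepsilon<1$. Take
$$L=\ln(N/k)+2\delta\ln(1/\varepsilon)+C_1,\qquad q_*=C_2kL/(\varepsilon Q),$$
where first $C_2$ and then $C_1$ are chosen large in terms of $\delta$. By (10) and Markov's inequality, with probability at least $1-2\delta$ the algorithm reaches $\|m-x\|^2\le\varepsilon Q$ within
$$(1+O(\delta))\,[\,2k\ln(N/k)+k\ln(1/\varepsilon)\,]+C(\delta)k \tag{22}$$
measurements. For $k=\rho N$ and large $\alpha$, this is the decay $e^{-(1-O(\delta))\alpha/\rho}$.

*Noisy measurements.* Given $t$, take $q_*=t/((1+c\delta)(1+\delta)\sigma^2)$. Suppose that $t\ge C'kL$ and $n_*\le k/(C'L)$, with $C'(\delta)$ large. Then the algorithm halts within $t$ measurements on $\mathcal G$, and
$$\mathbb E[\|m-x\|^2;\mathcal G]\le(1+O(\delta))\,k\sigma^2/t .$$
The value $k\sigma^2/t$ is the asymptotic error of least squares on a known support of size $k$, under independent noise of variance $\sigma^2$. Both conditions hold for every fixed $x$ once $t$ is large, since one can take $L=O(\ln t)$.

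*Hadamard measurements.* The coefficient of $k\ln(1/\varepsilon)$ in (22) cannot be lowered for this class of ensembles, even offline. This follows from the classical comb example [1].

Let $\Phi$ be a uniformly random Walsh character. Let $x$ be supported on a subgroup of order $k$, where it equals a sum of the $k$ characters of that subgroup with independent random signs. Each measurement reveals one uniformly chosen sign. As $k\to\infty$ with $t/k$ fixed, a fraction $e^{-t/k}$ of the signs remains unseen, and any estimator gets about half of those wrong. Relative squared error $\varepsilon$ therefore requires $t\ge(1-o(1))k\ln(1/(2\varepsilon))$.

## Summary and discussion

For linear measurements, the learning curve of [3] survives strong dependence among the entries. For $\pm1$ measurements it depends only on their second moments. For unit-modulus entries, its leading constants can also be attained for every sparse signal, without a prior and at the same $O(N)$ cost per update.

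Theorem 2 concerns a modified algorithm. Its constants $C(\delta)$ are large, and it does not reproduce the $O(k)$ term of the Bayesian curve. We do not claim that the coefficient $2$ in (22) is optimal.

We have not treated the 1-bit channel of [3], whose noiseless curve cannot hold in this generality. The Walsh ensemble has only $N$ distinct rows, so its sign measurements carry at most $N$ bits, and the error for a Bernoulli–Gaussian signal cannot tend to zero. It remains open which dependent ensembles preserve the 1-bit curve.
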